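\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dth}{\Delta\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks
\title{An arctic circle for online least-squares SGD with smooth covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the order in which online least-squares Stochastic Gradient Descent (SGD) learns the coordinates of the regression vector, when the input is a smooth stationary process sampled at $d$ equally spaced points. The answer has a three-step phase transition in the smoothness of the covariance. For non-analytic covariances, all bulk coordinates are learned at the same logarithmic time. For covariances analytic in a strip, a sharp front moves inward from both ends along an explicit curve. For entire covariances this curve is exactly a semicircle. Behind the front, every regression vector is recovered to exponential accuracy from noiseless data. Ahead of it, the local scaling limit of the error is a Gaussian field described by the discrete sine kernel, and with Gaussian label noise no estimator is consistent there. For two families, which include the squared-exponential and rational quadratic covariances, we show that the front is of order $d^{1/3}$ coordinates wide, and that the error across it converges to the Gaussian process whose covariance is the Airy kernel.
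\end{abstract}
\tableofcontents

\section{Introduction}

The convergence of SGD is usually measured by a norm of the error, or along eigenvectors of the input covariance. When the features are measurements of a curve at successive positions, each coordinate of the regression vector has its own meaning, and one can ask a finer question: \emph{which coordinates does SGD learn first?}

We study this question in the model of Balasubramanian, Ghosal and He \cite{BGH}. The observations are $y^t=\ip{x^t}{\theta^*}+\varepsilon^t$, and online SGD performs the update $\theta^{t+1}=\theta^t+\eta(y^t-\ip{x^t}{\theta^t})x^t$. The error $\dth^t=\theta^t-\theta^*$ is a system of $d$ interacting particles,
\begin{equation}\label{eq:sgd}
\dth^{t+1}_i=\dth^t_i-\eta\sum_{j=1}^d x^t_ix^t_j\dth^t_j+\eta x_i^t\varepsilon^t,\qquad \eta=\frac{\alpha}{dT},
\end{equation}
in which particle $i$ sits at position $i/d$ and the macroscopic time is $t/T$. The covariance of the input is a fixed smooth function of the two positions. We take it to be stationary:
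\[
\Sigma(i,j):=\E[x_i^tx_j^t]=A\Big(\frac{i-j}{d}\Big).
\]

On bounded macroscopic time intervals, \cite{BGH} shows that the particles converge to a continuous field which solves an ODE or an SDE. Such a limit cannot tell when an individual particle settles, because separating a coordinate from its neighbours takes a time that diverges with $d$. Since $\Sigma$ is a Toeplitz matrix, one might expect all coordinates away from the two ends to settle together. For analytic $A$ this is false. Take $A(u)=e^{-u^2}$, a fixed large $T$ and no label noise, and let $t_i$ be the first iteration at which the worst-case mean-square error of coordinate $i$ is at most $1/d$. We prove that
\[
\frac{\log t_i}{d\log d}\longrightarrow 2\sqrt{x(1-x)}\qquad\text{when } i/d\to x\in(0,1).
\]
In the variables $2x-1$ and $\tau=\log t/(d\log d)$, the particles are thus frozen at zero outside the unit circle and disordered inside it. We call this an arctic circle, after the similar picture for domino tilings \cite{JPS}.

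\subsection{Preliminaries}

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the coordinate vectors, and $\preceq$ for the order on symmetric matrices. Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. Constants $c,C>0$ do not depend on $d$ and may change between lines.

We say that $d\times d$ matrices $M_d$ \emph{converge locally at $x\in(0,1)$} to an operator $M$ on $\ell^2(\Z)$ if $M_d(i+j,i+k)\to M(j,k)$ for all $j,k\in\Z$ whenever $i/d\to x$. For $\rho\in[0,1]$, the discrete sine kernel
\[
S_\rho(j,k)=\frac{\sin(\pi\rho(j-k))}{\pi(j-k)},\qquad S_\rho(j,j)=\rho,
\]
is the orthogonal projection of $\ell^2(\Z)$ onto the frequencies $|\xi|\le\pi\rho$.

\medskip\noindent\textbf{Limit shapes.} For a parameter $\kappa\ge0$, $x\in[0,1]$ and $E\ge0$, put
\[
a(x)=\begin{cases}4x(1-x),&\kappa=0,\\[2pt] \dfrac{\sinh(2\kappa x)\sinh(2\kappa(1-x))}{\sinh^2\kappa},&\kappa>0,\end{cases}
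\qquad \rho_E(x)=\frac2\pi\arcsin\min\Big\{1,\sqrt{E/a(x)}\Big\},
\]
where $\rho_E$ is only used on $(0,1)$. The function $a$ is symmetric about $1/2$ and increases from $0$ to $1$ on $[0,1/2]$. For $\kappa>0$ let
\[
\ell(E)=2\int_0^1\rho_E(y)\log\coth\big(\kappa|y-\tfrac12|\big)\,dy .
\]
This is jointly continuous in $(\kappa,E)$. In $E$ it vanishes at $0$, is strictly increasing on $[0,1]$, and is constant afterwards.

\medskip\noindent\textbf{A tridiagonal matrix.} Let $a_i=a(i/d)$, so that $a_0=a_d=0$, and let $h=\kappa/d$. Define
\begin{equation}\label{eq:J}
(Jv)_i=\tfrac14\big[a_i(v_i-v_{i+1})+a_{i-1}(v_i-v_{i-1})\big]+\nu_iv_i,\qquad i\in[d],
\end{equation}
where $\nu_i=0$ if $\kappa=0$, and otherwise
\[
\nu_i=\frac{(\cosh 2h-\cosh h)\cosh(2h(2i-d-1))}{4\sinh^2\kappa}=O(d^{-2}).
\]
The eigenvalues of $J$ satisfy $0\le E_0<\dots<E_{d-1}\le1+O(d^{-2})$. We denote orthonormal eigenvectors by $p_0,\dots,p_{d-1}$ and set $\Pi(E)=\mathbf 1(J\le E)$. When $\kappa=0$, $J$ preserves the polynomials in $i$ of degree at most $m$ and multiplies the coefficient of $i^m$ by $m(m+1)/d^2$. In that case $E_m=m(m+1)/d^2$, and $p_m$ is the orthonormal polynomial of degree $m$ on $[d]$.

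\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}[Data]\label{ass:data}
The sequences $\{x^t\}$ and $\{\varepsilon^t\}$ are each i.i.d.\ and centered. They are independent of each other and of $\dth^0$. We have $\E(\varepsilon^t)^2=\sigma^2$, and for a constant $K\ge1$,
\[
\E(\varepsilon^t)^4\le K\sigma^4,\qquad \E\ip{x^t}{v}^4\le K\ip{v}{\Sigma v}^2\quad\text{for all }v\in\R^d .
\]
The constant $\alpha>0$ is fixed, while $\sigma\ge0$ and $T\ge4K\alpha$ may depend on $d$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
We have $A(u)=\int_\R e^{\ii\omega u}f(\omega)\,d\omega$ with $A(0)=1$. The density $f$ is even and satisfies $C^{-1}e^{-Q(|\omega|)}\le f(\omega)\le Ce^{-Q(|\omega|)}$ for a nondecreasing $Q:[0,\infty)\to[0,\infty]$ of one of three types.
\begin{enumerate}
\item[\textup{(I)}] \textbf{Non-analytic:} $Q(\omega)/\omega\to0$, and $Q$ is regularly varying with index $\gamma\in(0,1]$.
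\item[\textup{(II)}] \textbf{Analytic in a strip:} $Q(\omega)/\omega\to b\in(0,\infty)$. We then set $\kappa=\pi/(2b)$.
\item[\textup{(III)}] \textbf{Entire:} $Q(\omega)/\omega$ is finite for small $\omega$, nondecreasing, and tends to $\infty$. We then set $\kappa=0$ and $\Omega_d=\sup\{\omega:Q(\omega)\le d\}$, so that $c\le\Omega_d=o(d)$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Motivation for the assumptions.} The fourth-moment bound is a usual hypothesis for least-squares SGD. It holds for Gaussian inputs, and for linear images of independent centered variables with bounded kurtosis. It replaces the smoothness conditions on fourth and eighth moments used in \cite{BGH}, because we must control directions of very small variance. The three types in Assumption~\ref{ass:smooth} follow Widom's classification of convolution operators on an interval \cite{Wid}.

\subsection{Main results}

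For each type we define a time scale $L_d$, a profile $\rho(\tau,x)$ and a front $\tau_*(x)$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 & L_d & \rho(\tau,x) & \tau_*(x)\\ \hline
\text{(I)} & Q(\pi d) & \min\{1,\tau^{1/\gamma}\} & 1\\
\text{(II)} & \ell(1)\,d & \rho_{E(\tau)}(x) & \ell(a(x))/\ell(1)\\
\text{(III)} & 2d\log(d/\Omega_d) & \rho_{E(\tau)}(x) & 2\sqrt{x(1-x)}
\end{array}
\]
In type (III), $E(\tau)=\tau^2$. In type (II), $E(\tau)\in[0,1]$ solves $\ell(E(\tau))=\tau\ell(1)$ when $\tau\le1$, and we put $E(\tau)=\tau$ when $\tau>1$. In every case $L_d/\log d\to\infty$, and $\rho(\tau,x)=1$ exactly when $\tau\ge\tau_*(x)$. We observe the algorithm at an iteration $t=t(d)$ with
\begin{equation}\label{eq:time}
\frac{\log(t/T)}{L_d}\longrightarrow\tau\in(0,\infty).
\end{equation}

\subsubsection{Scaling limits}

When $\sigma=0$, the error is a random linear function of $\dth^0$. Define
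\[
m_i(t)=\E\sup_{\|\dth^0\|\le1}|\dth_i^t|^2,\qquad t_i=\min\{t:m_i(t)\le1/d\}.
\]
The supremum is the squared norm of row $i$ of the linear map. Hence $m_i(t)$ also equals $\E|\dth^t_i|^2$ for $\dth^0\sim N(0,I)$.

\begin{thm}[The front]\label{thm:front}
Let $\sigma=0$ and $i/d\to x$.
\begin{enumerate}
\item If $x\in(0,1)$ and \eqref{eq:time} holds, then $m_i(t)\to1-\rho(\tau,x)$.
\item If $x\in[0,1]$ and \eqref{eq:time} holds with $\tau>\tau_*(x)$, then $m_i(t)\le e^{-c\min(d,L_d)}$.
\item If $x\in(0,1)$, then $\log(t_i/T)/L_d\to\tau_*(x)$.
\end{enumerate}
\end{thm}

\begin{rem}
The front is flat in type (I). In type (II) it depends on the covariance only through the width of the strip of analyticity. In type (III) it is the semicircle $(2x-1)^2+\tau^2=1$, and the covariance enters only through the unit of time $L_d$.
\end{rem}

\begin{thm}[Local scaling limits]\label{thm:local}
Assume \eqref{eq:time}, let $i/d\to x\in(0,1)$, and put $\rho=\rho(\tau,x)$. The following limits hold for finite-dimensional distributions.
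\begin{enumerate}
\item \textbf{No noise.} If $\sigma=0$ and $\dth^0\sim N(0,I)$, then $(\dth^t_{i+j})_{j\in\Z}$ converges to the centered Gaussian field with covariance $I-S_\rho$.
\item \textbf{Moderate noise.} If $T\to\infty$, $\sigma^2/(d^2T)\to\beta^2\in(0,\infty)$ and $\max_j\E|\dth^0_j|^2\le C$, then $(d^{-1/2}\dth^t_{i+j})_{j\in\Z}$ converges to the centered Gaussian field with covariance $\frac12\alpha\beta^2S_\rho$.
\end{enumerate}
\end{thm}

\begin{rem}
The second scaling is the diffusive regime of \cite{BGH}. The theorem shows how the continuous field obtained there eventually breaks up. Its local bandwidth grows until, at $\tau=\tau_*(x)$, neighbouring particles become independent.
\end{rem}

\subsubsection{Fluctuations}

We next resolve the error across the right-hand front; the left-hand one is symmetric. Let $n$ be the number of eigenvalues of $\Sigma$ that exceed $1/(\eta t)$.

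\begin{thm}[Fluctuations at the front]\label{thm:airy}
Suppose in addition that $Q(\omega)=b\omega^p+O(\log(2+\omega))$ with $b>0$ and $p\in\{1,2\}$. Let $\sigma=0$ and $\dth^0\sim N(0,I)$, and assume \eqref{eq:time} with $\tau<1$. Define $x_*,x_d\in(1/2,1)$ by $\tau_*(x_*)=\tau$ and $a(x_d)=E_n$, and put
\[
w=\Big(\frac{a(x_*)\,d}{4|a'(x_*)|}\Big)^{1/3}.
\]
Then $x_d\to x_*$. The piecewise linear function that takes the value $(-1)^i\sqrt w\,\dth^t_i$ at $u_i=(i-dx_d)/w$ converges in law in $C(\R)$, with the locally uniform topology, to the centered Gaussian process with covariance
\[
K_{\Ai}(u,u')=\int_0^\infty\Ai(u+r)\Ai(u'+r)\,dr .
\]
\end{thm}

\begin{rem}
At the front the error alternates in sign, has size $d^{-1/6}$, and has an envelope that varies over $d^{1/3}$ coordinates. The limit is Gaussian, so it is not the Airy$_2$ process of the KPZ class. We do not claim Theorem~\ref{thm:airy} for every covariance of type (II) or (III).
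\end{rem}

\subsection{Related work}

\noindent\textbf{High-dimensional and long-time analysis of SGD.} The model and the particle viewpoint come from \cite{BGH}, where macroscopic time stays bounded. The limits in \cite{PLPP,CP} describe risks and similar statistics; our renewal inequality in Section~\ref{sec:noise} is a one-sided form of their Volterra equations. Long-time results for noiseless SGD bound norms of the error \cite{BBG,DD} or follow it along eigenvectors \cite{Ste,CN}. That smooth kernels can force exponentially many gradient steps was stressed in \cite{MB}, and the times in \eqref{eq:time} are long for the same reason. We know of no earlier result on the spatial order in which coordinates are learned in this model.

\medskip\noindent\textbf{Spectra of smooth kernels.} Widom \cite{Wid} found the eigenvalue asymptotics of the integral operator in the three types, which corresponds to letting $d\to\infty$ first. We borrow his idea of comparison with a kernel that has a commuting second-order operator. Our commuting pair belongs to the family of Slepian \cite{Sle} and Gr\"unbaum \cite{Gru}. Barthelm\'e and Usevich \cite{BU} show that eigenvectors of smooth kernel matrices tend to discrete orthogonal polynomials when $d$ is fixed and the kernel is flattened. Pauwels, Bach and Vert \cite{PBV} prove a local formula for leverage scores of Sobolev-type kernels, and conjecture that it fails for the Gaussian kernel. In our setting the kernel is fixed and a positive fraction of the $d$ modes has been learned. This is the regime in which a front exists, and we obtain entrywise limits in it.

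\medskip\noindent\textbf{Discrete orthogonal polynomials.} The saturated regions for polynomials on an equispaced grid were found by Rakhmanov \cite{Rak}. They also govern which eigenvalues the Lanczos method finds \cite{Kui}. Sine and Airy limits for these polynomials are known \cite{BKMM}, and deriving such limits from a difference operator is a method of Borodin and Olshanski \cite{BO,Ols}. We therefore claim no novelty for the limits of $\Pi(E)$, which we prove in the form we need. The new statements are that these projections govern SGD for whole classes of fixed covariances, and the resulting laws for the front.

\section{Applications and examples}\label{sec:app}

\subsection{Mean-square error and optimality}

\begin{prop}\label{prop:mse}
Assume \eqref{eq:time} and let $\bar\rho(\tau)=\int_0^1\rho(\tau,x)\,dx$. Then $n/d\to\bar\rho(\tau)$. If $\sigma=0$ and $\dth^0\sim N(0,I)$, then $d^{-1}\E\|\dth^t\|^2\to1-\bar\rho(\tau)$. In type \textup{(III)}, $\bar\rho(\tau)=\min\{1,\tau\}$.
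\end{prop}

With label noise, the front is a property of the statistical problem itself.

\begin{prop}\label{prop:bayes}
Fix $T$ and $\sigma>0$. Let $\varepsilon^t\sim N(0,\sigma^2)$, $\theta^*\sim N(0,I)$ and $\theta^0=0$. Assume \eqref{eq:time} and $i/d\to x\in(0,1)$. Every estimator $\hat\theta$ based on the first $t$ observations satisfies
\[
\liminf\E|\hat\theta_i-\theta_i^*|^2\ \ge\ 1-\rho(\tau,x)\ =\ \lim\E|\theta^t_i-\theta^*_i|^2 .
\]
So $\theta_i^*$ can be estimated consistently in mean square if and only if $\tau\ge\tau_*(x)$.
\end{prop}

\subsection{Specific examples}

\begin{enumerate}
\item[(1)] The squared-exponential covariance $A(u)=e^{-gu^2/2}$ is of type (III), with $L_d\sim d\log d$ for every $g>0$. Theorem~\ref{thm:airy} applies with $w^3=\tau^2d/(16\sqrt{1-\tau^2})$.
\item[(2)] The band-limited covariance $A(u)=\sin(\Omega u)/(\Omega u)$ is of type (III). It has the same circle, with $L_d\sim2d\log d$.
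\item[(3)] The rational quadratic covariance $A(u)=(1+u^2/b^2)^{-r}$, $r>1/2$, is of type (II), with a front that does not depend on $r$. Theorem~\ref{thm:airy} applies.
\item[(4)] The density $f(\omega)\propto e^{-\sqrt{|\omega|}}$ gives a $C^\infty$ covariance of type (I), with $\log(t_i/T)\sim\sqrt{\pi d}$ throughout the bulk.
\end{enumerate}

\section{Proof overview}

Let $P=I-\eta\Sigma$. Iterating \eqref{eq:sgd} gives $\dth^t=P^t\dth^0+G^t+\Xi^t$, where
\[
G^t=\eta\sum_{j<t}P^{t-1-j}x^j\varepsilon^j,\qquad \Xi^t=-\eta\sum_{j<t}P^{t-1-j}\big(x^j(x^j)^\top-\Sigma\big)\dth^j .
\]

\subsection{For Theorems~\ref{thm:front} and~\ref{thm:local}}

The first step bounds the random part of the interaction at all times.

\begin{prop}\label{prop:noise}
Let $M=\E\|\dth^0\|^2$. For all $t\ge0$ and $v\in\R^d$,
\[
\E\ip{v}{\Xi^t}^2\le\|v\|^2\Big(\frac{4KM}{t+1}+2K\eta^2d\sigma^2\Big).
\]
\end{prop}

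We then replace powers of $P$ by the resolvent $R_z=R_z(\Sigma)=(I+z\Sigma)^{-1}$. With $z=\eta t$,
\begin{equation}\label{eq:PR}
R_{d^4z}-2d^{-2}I\preceq P^{2t}\preceq P^t\preceq R_z .
\end{equation}
To check this, note that $\eta\Sigma\preceq I/4$ because $\tr\Sigma=d$, and let $y$ be an eigenvalue of $z\Sigma$. Then $(1-y/t)^t\le1/(1+y)$. If $y\le d^{-2}$ then $(1-y/t)^{2t}\ge1-2d^{-2}$, and otherwise $1/(1+d^4y)\le d^{-2}$.

The advantage of the resolvent is the formula
\begin{equation}\label{eq:var}
\ip{v}{R_z(\Sigma)v}=\sup_{u\in\R^d}\big\{2\ip vu-\|u\|^2-z\ip{u}{\Sigma u}\big\},
\end{equation}
which shows that it is decreasing and convex in $\Sigma$. This lets us compare $\Sigma$ with matrices that commute with $J$, and leads to the main deterministic result.

\begin{thm}[Limit identification]\label{thm:res}
Let $\log z/L_d\to\tau\in(0,\infty)$. Then $R_z$ converges locally at every $x\in(0,1)$ to $I-S_{\rho(\tau,x)}$. If $i/d\to x\in[0,1]$ and $\tau>\tau_*(x)$, then $R_z(i,i)\le e^{-c\min(d,L_d)}$.
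\end{thm}

\subsection{For Theorem~\ref{thm:airy}}

In types (II) and (III), the proof of Theorem~\ref{thm:res} locates the learned subspace to within $o(d)$ eigenvectors of a model matrix. For the fluctuations we improve this to $O(d^{1/4})$ eigenvectors of $J$. That is below the scale $d^{1/3}$ on which $J$ looks like the Airy operator.

\subsection{Standard facts}

\begin{enumerate}
\item[(F1)] If self-adjoint operators $H_d$ converge to $H$ in the strong resolvent sense, the spectral measures of each vector converge weakly \cite[Theorem VIII.20]{RS}. So if $H$ has no eigenvalues, the spectral projections of every interval converge weakly.
\item[(F2)] If all minors of a matrix are positive, its eigenvalues are simple and positive, and the eigenvector of the $(m+1)$-th largest has exactly $m$ sign changes. For a symmetric tridiagonal matrix with negative off-diagonal entries, the eigenvector of the $(m+1)$-th smallest eigenvalue has exactly $m$ sign changes \cite{GK}.
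\item[(F3)] Let $B\succeq0$, and draw $\mathcal S\subset[d]$ with probability proportional to the principal minor $\det B_{\mathcal S}$. With $\mathsf K=B(I+B)^{-1}$, we have $\mathbb P(j\in\mathcal S)=\mathsf K(j,j)$, and for $j\ne k$ the indicators of $j\in\mathcal S$ and $k\in\mathcal S$ have covariance $-\mathsf K(j,k)^2$ \cite[Section 2]{KT}.
\item[(F4)] The operator $\mathcal H=-\partial_u^2+u$ on $L^2(\R)$ is essentially self-adjoint on $C_c^\infty$, has no eigenvalues, and is diagonalized by the functions $\Ai(u-\lambda)$ \cite{AH}. In particular $\mathbf 1(\mathcal H<0)$ has kernel $K_{\Ai}$.
\end{enumerate}

\section{Proofs for the scaling limits}

\subsection{The random interaction}\label{sec:noise}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
For nonnegative sequences define
\[
(\phi\star\psi)_t=\sum_{j<t}\phi_{t-1-j}\psi_j,\qquad \|\phi\|_*=\max\Big\{\sum_j\phi_j,\ \sup_j(j+1)\phi_j\Big\}.
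\]
Writing $t+1=(t-j)+(j+1)$ shows that $\|\phi\star\psi\|_*\le2\|\phi\|_*\|\psi\|_*$. Put
\[
g_j(v)=\eta\ip{v}{\Sigma P^{2j}v},\qquad k_j=K\eta^2\tr(\Sigma^2P^{2j}),\qquad r_j=\eta\,\E\ip{\dth^j}{\Sigma\dth^j}.
\]
For $y\in[0,1]$ the sequence $y(1-y)^{2j}$ is nonincreasing with sum at most $1$, so its norm is at most $1$. Hence $\|g(v)\|_*\le\|v\|^2$ and $\|k\|_*\le K\eta d\le1/4$.

The summands of $G^t$ and $\Xi^t$ are orthogonal to one another and to $P^t\dth^0$. By Cauchy--Schwarz, $\E[\ip{x^j}{u}^2\ip{x^j}{u'}^2]\le K\ip{u}{\Sigma u}\ip{u'}{\Sigma u'}$ for fixed $u,u'$. Therefore
\begin{equation}\label{eq:GX}
\E\ip{v}{\Xi^t}^2\le K\,(g(v)\star r)_t,\qquad \E\ip{v}{G^t}^2=\eta\sigma^2\sum_{j<t}g_j(v).
\end{equation}
Summing over the columns $v$ of $(\eta\Sigma)^{1/2}$ gives $r_t\le\E g_t(\dth^0)+(k\star r)_t+\eta^2d\sigma^2$. Let $r'$ solve $r'=\E g(\dth^0)+k\star r'$. Its Neumann series gives $\|r'\|_*\le2M$, and induction on $t$ gives $r_t\le r'_t+2\eta^2d\sigma^2$. Substituting this in \eqref{eq:GX} proves the claim.
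\end{proof}

\subsection{Spectral projections of $J$}

\begin{lemma}\label{lem:J}
Fix $\kappa\ge0$.
\begin{enumerate}
\item[\textup{(a)}] If $E'\to E\ge0$, then $\Pi(E')$ converges locally at each $x\in(0,1)$ to $S_{\rho_E(x)}$.
\item[\textup{(b)}] If $i/d\to x\in[0,1]$ and $E>a(x)$, then $1-\Pi(E)(i,i)\le e^{-cd}$.
\item[\textup{(c)}] Uniformly for $E$ in a compact subset of $(0,1)$ and $1\le k\le\sqrt d$, the matrix $J$ has at least $k$ eigenvalues within $Ck/d$ of $E$. In particular, if $E_m\to E\in(0,1)$, then $E_{m\pm k}=E_m+O(k/d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Recenter $J$ at $i$ and extend it by zero to $\ell^2(\Z)$. The operators $J-E'$ are uniformly bounded and converge strongly to the Fourier multiplier $a(x)\sin^2(\xi/2)-E$. This multiplier has no eigenvalues and is nonpositive exactly for $|\xi|\le\pi\rho_E(x)$. Apply (F1).

(b) By reflection we may assume $x\le1/2$. Choose $\bar a>0$ and $\delta\in(0,1/4)$ such that $a\le\bar a$ on $[0,x+2\delta]$ and $E\ge(1+2\delta)\bar a$. Let $E_m>E$ and $u_j=(-1)^jp_m(j)$, with the sign chosen so that $u_1>0$, and put $u_0=0$. The eigenvalue equation reads
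\[
a_j(u_j+u_{j+1})+a_{j-1}(u_j+u_{j-1})=4(E_m-\nu_j)u_j .
\]
If $j\le(x+2\delta)d$ and $0\le u_{j-1}\le u_j$, it gives $a_ju_{j+1}\ge(1+4\delta)\bar au_j$, and so $u_{j+1}\ge(1+4\delta)u_j$. By induction and $\|u\|=1$, we get $|p_m(i)|\le(1+4\delta)^{-\lfloor\delta d\rfloor}$. Sum the squares over the at most $d$ values of $m$.

(c) On a block of at least $cd$ sites around $d/2$ we have $a_j\ge E+c$. There define $\xi_j\in(0,\pi)$ by $a_j\sin^2(\xi_j/2)=E$, so that $\xi_{j+1}-\xi_j=O(1/d)$. A unimodular sequence with $\psi_{j+1}=e^{\ii\xi_j}\psi_j$ then satisfies $((J-E)\psi)_j=O(1/d)$ inside the block.

Cut the block into $k$ pieces of length comparable to $d/k$. On each piece, multiply $\psi$ by a tent function of height $1$ that vanishes at both end sites. Each resulting vector $v$ satisfies $\|(J-E)v\|\le C(k/d)\|v\|$, and $v$ and $Jv$ are supported in the same piece. The inequality therefore holds on the $k$-dimensional span of these vectors, which proves the first claim. For the second, apply the first at the points $E_m\pm2Ck/d$.
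\end{proof}

For types (II) and (III) we use the following criterion. Suppose that for all fixed $0<E_-<E(\tau)<E_+$,
\begin{equation}\label{eq:sandwich}
I-\Pi(E_+)-e^{-cd}I\preceq R_z\preceq I-\Pi(E_-)+e^{-cd}I .
\end{equation}
Then Theorem~\ref{thm:res} holds. Indeed, test \eqref{eq:sandwich} on a finitely supported vector recentered at $i$, use Lemma~\ref{lem:J}(a), let $E_\pm\to E(\tau)$, and polarize. If $\tau>\tau_*(x)$, then $E(\tau)>a(x)$, and Lemma~\ref{lem:J}(b) with $E_-\in(a(x),E(\tau))$ gives the exponential bound.

\subsection{Limit identification for entire covariances}

\begin{lemma}\label{lem:entire}
In type \textup{(III)}, let $\epsilon=\Omega_d/d$ and $D=\sum_{m<d}\epsilon^{2m}p_mp_m^\top$. Then $e^{-Cd}D\preceq\Sigma\preceq e^{Cd}D$.
\end{lemma}

\begin{proof}
For $v\in\R^d$ write $V(\zeta)=\sum_jv_j\zeta^{j-1}=\sum_{m<d}c_m(\zeta-1)^m$, and let $N=\max_m\epsilon^m|c_m|$. We have
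\begin{equation}\label{eq:form}
\ip{v}{\Sigma v}=\int_\R|V(e^{\ii\omega/d})|^2f(\omega)\,d\omega .
\end{equation}
We show that $\ip v{\Sigma v}$ and $\ip v{Dv}$ are both within a factor $e^{Cd}$ of $N^2$.

\emph{Upper bound for $\Sigma$.} We have $|V(e^{\ii\omega/d})|\le dN\max\{1,|\omega|/\Omega_d\}^d$. Since $Q(2\Omega_d)>d$ and $Q(\omega)/\omega$ is nondecreasing, $Q(\omega)\ge d\omega/(2\Omega_d)$ for $\omega\ge2\Omega_d$. Hence
\[
\ip v{\Sigma v}\le Cd^2N^2\Omega_d\Big(2^{2d+1}+\int_2^\infty y^{2d}e^{-yd/2}\,\mathrm dy\Big)\le e^{Cd}N^2 .
\]

\emph{Lower bound for $\Sigma$.} On $[0,\Omega_d)$ we have $f\ge ce^{-d}$. Consider the nodes $\omega_l=\omega_0+l\Omega_d/d$, $0\le l<d$. Averaging over $\omega_0\in[0,\Omega_d/d)$, we find a choice for which $\sum_l|V(e^{\ii\omega_l/d})|^2\le e^{Cd}\ip v{\Sigma v}$. The points $y_l=(e^{\ii\omega_l/d}-1)/\epsilon$ lie in the unit disc and satisfy $|y_l-y_k|\ge|l-k|/(2d)$. The coefficients of their Lagrange basis polynomials are therefore at most
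\[
\frac{2^d(2d)^{d-1}}{l!\,(d-1-l)!}\le e^{Cd}.
\]
Interpolating $\sum_m\epsilon^mc_my^m$ at these points gives $N^2\le e^{Cd}\ip v{\Sigma v}$.

\emph{Change of basis.} We have $c_m=\ip v{q_m}$ with $q_m(j)=\binom{j-1}m$. The matrix with columns $q_m$ and its inverse have binomial entries up to sign, so both have norm at most $e^{Cd}$. Since $q_m$ is a polynomial of degree $m$, the matrix $B(m,k)=\ip{q_m}{p_k}$ is lower triangular. It satisfies $\|B^{\pm1}\|\le e^{Cd}$ and $c_m=\sum_kB(m,k)\ip v{p_k}$. Conjugation by $\operatorname{diag}(\epsilon^m)$ multiplies the nonzero entries of $B^{\pm1}$ by $\epsilon^{m-k}\le1$. Thus $N^2$ is within a factor $e^{Cd}$ of $\sum_m\epsilon^{2m}\ip v{p_m}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res} in type (III)]
By Lemma~\ref{lem:entire}, $R_{ze^{Cd}}(D)\preceq R_z\preceq R_{ze^{-Cd}}(D)$. Since $L_d/d\to\infty$,
\[
ze^{\pm Cd}\epsilon^{2m}=\exp\big(L_d(\tau-m/d+o(1))\big)
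\]
uniformly in $m$. As $E_m=m(m+1)/d^2$, this gives \eqref{eq:sandwich} with $E(\tau)=\tau^2$.
\end{proof}

\subsection{Limit identification for covariances analytic in a strip}

The model covariance is $1/\cosh(\kappa u)$, whose spectral density is $f_\kappa(\omega)=1/(2\kappa\cosh(\pi\omega/(2\kappa)))$. Its matrix is $\Gamma(i,j)=\Gamma_\kappa(i,j)=1/\cosh(h(i-j))$.

\begin{lemma}\label{lem:cosh}
We have $\Gamma=\sum_m\mu_mp_mp_m^\top$ with $0<\mu_{m+1}\le(\tanh\kappa)^2\mu_m$, and
\begin{equation}\label{eq:mu}
\max_m\big|d^{-1}\log\mu_m+\ell(E_m)\big|\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Commutation.} Let $s_i=h(2i-d-1)$ and $\tilde a_i=a_i\sinh^2\kappa=\frac12[\cosh2\kappa-\cosh(2s_i+2h)]$. Then $4(\sinh\kappa)^2J=(\cosh2\kappa)I-\mathcal L$, where
\[
(\mathcal Lv)_i=\tilde a_iv_{i+1}+\tilde a_{i-1}v_{i-1}+\cosh h\cosh(2s_i)\,v_i .
\]
With $u=s_i-s_j$ and $\varsigma=\sinh(s_i+s_j)$, we have
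\[
\tilde a_i-\tilde a_{j-1}=-\varsigma\sinh(u+2h),\quad \tilde a_{i-1}-\tilde a_j=-\varsigma\sinh(u-2h),\quad \cosh2s_i-\cosh2s_j=2\varsigma\sinh u .
\]
Since $\Gamma(i,j)=1/\cosh(u/2)$ and $\sinh u/\cosh(u/2)=2\sinh(u/2)$,
\[
(\mathcal L\Gamma-\Gamma\mathcal L)(i,j)=-2\varsigma\big[\sinh(\tfrac u2+h)+\sinh(\tfrac u2-h)-2\cosh h\sinh\tfrac u2\big]=0 .
\]
There are no boundary terms, because $\tilde a_0=\tilde a_d=0$. As $J$ has simple spectrum, $\Gamma p_m=\mu_mp_m$ for some $\mu_m$.

\emph{Ordering and gaps.} We have $\Gamma(i,j)=2e^{hi}e^{hj}/(e^{2hi}+e^{2hj})$. Cauchy's determinant formula shows that all minors of $\Gamma$ are positive, and that
\begin{equation}\label{eq:cauchy}
\det\Gamma_{\mathcal S}=\prod_{j<k,\ j,k\in\mathcal S}\tanh^2(h(k-j)).
\end{equation}
By (F2), $\mu_0>\mu_1>\dots>0$. Next we use displacement structure, as in \cite{BT}. With $v_i=1/\cosh(hi)$ and $B=\operatorname{diag}(\tanh(hi))$, we have $\Gamma=vv^\top+B\Gamma B$. Interlacing and the min-max principle give $\mu_{m+1}\le\|B\|^2\mu_m=(\tanh\kappa)^2\mu_m$.

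\emph{Extreme eigenvalues.} Clearly $\mu_0\le d$. By \eqref{eq:cauchy},
\[
\log\Gamma^{-1}(i,i)=2\sum_{j\ne i}\log\coth(h|i-j|)\le2d\int_0^1\log\coth(\kappa|y-i/d|)\,\mathrm dy\le d\,\ell(1),
\]
where both inequalities use that $\log\coth$ is positive and decreasing. So $1/\mu_{d-1}\le\tr\Gamma^{-1}\le de^{d\ell(1)}$.

\emph{Proof of \eqref{eq:mu}.} Take $m=m(d)$ along a subsequence on which $E_m\to E\in[0,1]$ and $-d^{-1}\log\mu_m\to l\in[0,\ell(1)]$. We must show that $l=\ell(E)$.

Suppose first that $0<E<1$. Draw $\mathcal S$ as in (F3) from the matrix $\Gamma/\mu_m$, so that $\mathsf K=\Gamma(\mu_mI+\Gamma)^{-1}$. With $k=\lfloor\sqrt d\rfloor$, the gap estimate gives
\[
\Pi(E_{m-k})-o(1)I\preceq\mathsf K\preceq\Pi(E_{m+k})+o(1)I .
\]
By Lemma~\ref{lem:J}(a) and (c), $\mathsf K(j,j)\to\rho_E(y)$ whenever $j/d\to y\in(0,1)$. Let $i=\lfloor d/2\rfloor$ and
\[
Z=\frac2d\sum_{j\in\mathcal S\setminus\{i\}}\log\coth(h|i-j|).
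\]
The logarithmic singularity is integrable, so $\E Z\to\ell(E)$. The weights are positive and the covariances in (F3) are nonpositive, so
\[
\operatorname{Var}Z\le\frac4{d^2}\sum_{j\ne i}\big(\log\coth(h|i-j|)\big)^2=O(1/d).
\]
Conditioning on $\mathcal S\setminus\{i\}$ and using \eqref{eq:cauchy}, we obtain
\[
\mathsf K(i,i)=\mathbb P(i\in\mathcal S)=\E\,\frac1{1+\mu_me^{dZ}} .
\]
If $l\ne\ell(E)$, the right side tends to $0$ or $1$. But the left side tends to $\rho_E(1/2)\in(0,1)$. Hence $l=\ell(E)$.

By Lemma~\ref{lem:J}(c), every point of $(0,1)$ is a limit of eigenvalues of $J$. The cases $E=0$ and $E=1$ now follow from the monotonicity of $\mu_m$ and the bounds $0\le l\le\ell(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res} in type (II)]
By \eqref{eq:mu}, $z\mu_m=\exp(d[\tau\ell(1)-\ell(E_m)+o(1)])$ uniformly in $m$. This gives \eqref{eq:sandwich} for $\Sigma=\Gamma_\kappa$; when $\tau\ge1$, note that no eigenvalue of $J$ exceeds $E_+$. So the theorem holds for every model matrix.

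For a general $f$ of type (II) and $0<\kappa_-<\kappa<\kappa_+$, we have $cf_{\kappa_-}\le f\le Cf_{\kappa_+}$. By \eqref{eq:form} and \eqref{eq:var},
\[
R_{Cz}(\Gamma_{\kappa_+})\preceq R_z(\Sigma)\preceq R_{cz}(\Gamma_{\kappa_-}).
\]
Apply the model case to both sides, with $\lim d^{-1}\log z$ held fixed. The profiles are continuous in $\kappa_\pm$, because $\ell$ is jointly continuous and strictly increasing on $[0,1]$. Letting $\kappa_\pm\to\kappa$ gives the local limit. The strict inequality $\lim d^{-1}\log z>\ell(a(x))$ persists for $\kappa_-$ close to $\kappa$, which gives the exponential bound.
\end{proof}

\subsection{Limit identification for non-analytic covariances}

\begin{proof}[Proof of Theorem~\ref{thm:res} in type (I)]
Let $\hat v(\xi)=\sum_jv_je^{\ii j\xi}$. By \eqref{eq:form},
\[
\ip v{\Sigma v}=\frac1{2\pi}\int_{-\pi}^\pi|\hat v(\xi)|^2\,\mathfrak s(\xi)\,\mathrm d\xi,\qquad \mathfrak s(\xi)=2\pi d\sum_{k\in\Z}f\big((\xi+2\pi k)d\big).
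\]
By regular variation and monotonicity, $Q(|\xi|d)/L_d\to(|\xi|/\pi)^\gamma$ uniformly on $[-\pi,\pi]$. Monotonicity and Potter's bound \cite[Theorem 1.5.6]{BGT} give $Q(\pi yd)\ge L_d\max\{1,y^{\gamma/2}/2\}$ for $y\ge1$. So the terms with $k\ne0$ contribute at most $Cde^{-L_d}$, and uniformly on $[-\pi,\pi]$,
\begin{equation}\label{eq:symbol}
z\,\mathfrak s(\xi)=\exp\big(L_d[\tau-(|\xi|/\pi)^\gamma+o(1)]\big).
\end{equation}

Let $v$ be a fixed finitely supported vector recentered at $i$, and let $\rho=\min\{1,\tau^{1/\gamma}\}$. Enlarging the supremum in \eqref{eq:var} to $\ell^2(\Z)$ gives
\[
\ip v{R_zv}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat v|^2}{1+z\mathfrak s}\,\mathrm d\xi\longrightarrow\ip v{(I-S_\rho)v}.
\]
For $\tau>1$ the integral is at most $e^{-cL_d}\|v\|^2$, which is the exponential bound.

For the lower bound we may assume $\rho<1$. Fix $\pi\rho<\xi_1<\xi_2<\pi$ and $0<\delta<\min\{x,1-x\}$. With $N=\lfloor\delta d\rfloor$, let
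\[
\Phi(\xi)=\mathbb P\big(\mathrm{Bin}(N,\sin^2(\xi/2))\ge N\sin^2(\xi_2/2)\big).
\]
This is an even trigonometric polynomial of degree at most $N$ with values in $[0,1]$. It tends to $\mathbf 1(|\xi|>\xi_2)$ almost everywhere, and by Hoeffding's inequality it is at most $e^{-cd}$ for $|\xi|\le\xi_1$. The vector $u$ with $\hat u=\Phi\hat v$ is real and supported in $[d]$. By \eqref{eq:symbol} and $L_d=o(d)$, we have $z\ip u{\Sigma u}\to0$. So \eqref{eq:var} gives $\liminf\ip v{R_zv}\ge\frac1{2\pi}\int_{\xi_2<|\xi|\le\pi}|\hat v|^2$. Let $\xi_2\downarrow\pi\rho$.
\end{proof}

\subsection{Conclusion of the proofs}

Let $z=\eta t=\alpha t/(dT)$. Under \eqref{eq:time}, $\log(zd^k)/L_d\to\tau$ for every fixed $k$. By \eqref{eq:PR} and Theorem~\ref{thm:res}, both $P^t$ and $P^{2t}$ converge locally at $x$ to $I-S_{\rho(\tau,x)}$.

\begin{proof}[Proof of Theorem~\ref{thm:front}]
Take $\dth^0\sim N(0,I)$. Orthogonality and Proposition~\ref{prop:noise} give
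\begin{equation}\label{eq:mi}
P^{2t}(i,i)\le m_i(t)\le P^{2t}(i,i)+4Kd/t .
\end{equation}
Since $t\ge e^{\tau L_d/2}$, parts 1 and 2 follow from \eqref{eq:PR} and Theorem~\ref{thm:res}. For part 3, let $t=\lceil Te^{\tau L_d}\rceil$. If $\tau>\tau_*(x)$, part 2 gives $t_i\le t$. If $0<\tau<\tau_*(x)$, then for all $t'\le t$ we have $m_i(t')\ge P^{2t}(i,i)\to1-\rho(\tau,x)>0$, so $t_i>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $v$ be a fixed finitely supported vector recentered at $i$. In part 1, $\ip v{P^t\dth^0}$ is Gaussian with variance $\ip v{P^{2t}v}$, and $\ip v{\Xi^t}\to0$ in $L^2$.

In part 2, $\eta\sigma^2/d\to\alpha\beta^2$ and $\eta d=\alpha/T\to0$. Proposition~\ref{prop:noise} gives $d^{-1/2}\ip v{\Xi^t}\to0$ in $L^2$. Since $P^t$ and $P^{2t}$ converge locally to the same projection, the recentered vectors $P^tv$ converge weakly in $\ell^2(\Z)$, and their norms converge to the norm of the limit. They therefore converge strongly, so $\|P^tv\|_{\ell^1}=o(\sqrt d)$. It follows that $d^{-1/2}\E|\ip{v}{P^t\dth^0}|\to0$.

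Finally, $d^{-1/2}\ip v{G^t}$ is a sum of independent centered variables. By \eqref{eq:GX}, its variance is
\[
\frac{\eta\sigma^2}d\ip v{(2I-\eta\Sigma)^{-1}(I-P^{2t})v}\longrightarrow\frac{\alpha\beta^2}2\ip v{S_\rho v}.
\]
The fourth moments of the summands add up to at most $K^2(\eta\sigma^2/d)^2\sum_jg_j(v)^2$. This is $O(\eta d)$, because $g_j(v)\le\eta d\|v\|^2$ and $\sum_jg_j(v)\le\|v\|^2$. Lyapunov's central limit theorem completes the proof.
\end{proof}

\section{Proofs for the fluctuations}

\subsection{The Airy limit of $J$}

Let $U=\operatorname{diag}((-1)^i)$.

\begin{lemma}\label{lem:airy}
Let $x_d\to x_*\in(1/2,1)$ and $E'=a(x_d)+o(d^{-2/3})$. Define $w$ and $u_i$ as in Theorem~\ref{thm:airy}, and let $F=U(I-\Pi(E'))U$. For each $M$, uniformly over $|u_i|,|u_j|\le M$,
\[
wF(i,j)=K_{\Ai}(u_i,u_j)+o(1),\qquad w\|F(e_i-e_j)\|^2\le C_M|u_i-u_j| .
\]
\end{lemma}

\begin{proof}
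Put $E=a(x_*)$ and $H=(4w^2/E)\,U(E'-J)U$. Then $F=\mathbf 1(H<0)$, and
\[
(Hv)_i=\frac{w^2}E\big[a_i(v_i-v_{i+1})+a_{i-1}(v_i-v_{i-1})\big]+V_iv_i,\qquad V_i=\frac{4w^2}E\Big(E'-\frac{a_i+a_{i-1}}2-\nu_i\Big).
\]
By the choice of $w$, $V_i=u_i+o(1)$ uniformly for bounded $u_i$. Since $a$ is Lipschitz, there is $C_0$ with $|V_i|\le\psi_i:=C_0(1+|u_i|)$ for all $i\in[d]$.

\emph{Weak convergence.} Embed $\R^d$ isometrically in $L^2(\R)$ by sending $v$ to the function equal to $\sqrt w\,v_i$ on $[u_i,u_{i+1})$. Let $H$ act as the identity on the orthogonal complement. For $\varphi\in C_c^\infty$, the step functions $\varphi_d$ with values $\varphi(u_i)$ satisfy $\varphi_d\to\varphi$ and $H\varphi_d\to\mathcal H\varphi$ in $L^2$, by Taylor expansion. Hence $(H-\ii)^{-1}(\mathcal H-\ii)\varphi\to\varphi$. By (F4) this is strong resolvent convergence. By (F1), the kernels $wF(i,j)$ converge weakly to $K_{\Ai}$.

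\emph{Equicontinuity.} Let $\chi$ be the projection onto the sites with $|u_i|\le M+2$. We first bound $e^{-H}\chi$ by Davies' method of exponential weights \cite{Dav}. For $r\in[0,1]$ put $\phi=(1-r)\psi$ and $y(r)=e^{\phi}e^{-rH}\chi v$. Since $|\phi_{i+1}-\phi_i|\le C_0/w$,
\[
\ip y{e^\phi He^{-\phi}y}=\ip y{Hy}-\frac{2w^2}E\sum_ia_i\big(\cosh(\phi_{i+1}-\phi_i)-1\big)y_iy_{i+1}\ge\ip y{Vy}-C\|y\|^2 .
\]
So $\frac12\partial_r\|y\|^2\le-\ip y{(\psi+V)y}+C\|y\|^2\le C\|y\|^2$, and therefore $\|\chi e^{-H}\|=\|e^{-H}\chi\|\le C_M$.

Now let $v=Fv$ with $\|v\|=1$. Since $\|He^HF\|\le1$, we get $\|\chi Hv\|=\|\chi e^{-H}He^HFv\|\le C_M$. Let $\zeta$ be a $1$-Lipschitz function of $u_i$ that equals $1$ on $[-M,M]$ and vanishes outside $[-M-1,M+1]$. Then
\[
\ip{\zeta v}{H\zeta v}=\ip{\zeta^2v}{Hv}+\frac{w^2}E\sum_ia_i(\zeta_{i+1}-\zeta_i)^2v_iv_{i+1}\le C_M .
\]
Near the support of $\zeta$, $V$ is bounded and $a_i\ge E/2$. Thus $w^2\sum_i((\zeta v)_{i+1}-(\zeta v)_i)^2\le C_M$. For $|u_i|,|u_j|\le M$, Cauchy--Schwarz now gives $wv_i^2\le C_M$ and $w(v_i-v_j)^2\le C_M|u_i-u_j|$.

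Taking the supremum over $v$ gives $w\|Fe_i\|^2\le C_M$ and the second claim. The kernels $wF(i,j)=w\ip{Fe_i}{Fe_j}$ are then bounded and equicontinuous in $(u_i,u_j)$, so their weak convergence is locally uniform.
\end{proof}

\subsection{A sharper comparison for the squared-exponential covariance}

\begin{lemma}\label{lem:gauss}
Fix $g>0$. Let $y_i=(i-\frac{d+1}2)/d$, $\Sigma_0(i,j)=e^{-g(y_i-y_j)^2/2}$ and $\varpi(y)=e^{-gy^2/2}$. Let $\tilde p_0,\dots,\tilde p_{d-1}$ be obtained by Gram--Schmidt from the vectors $(\varpi(y_i)y_i^m)_{i\in[d]}$. There are $\mu_m>0$ with $\mu_{m+1}\le g\mu_m/(m+1)$ such that $D=\sum_m\mu_m\tilde p_m\tilde p_m^\top$ satisfies $e^{-2g}D\preceq\Sigma_0\preceq e^{4g}D$.
\end{lemma}

\begin{proof}
Let $\pi_m$ be the monic orthogonal polynomials of the measure $\sum_i\varpi(y_i)^2\delta_{y_i}$, with norms $N_m$. Then $\tilde p_m=\varpi\pi_m/N_m$, and $\pi_d$ vanishes on the grid. The measure is symmetric and supported in $[-1,1]$, so
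\[
y\pi_m=\pi_{m+1}+b_m^2\pi_{m-1},\qquad b_m=N_m/N_{m-1}\le1 .
\]
Induction with this recurrence gives two bounds. In the expansion of $y^k$ on the grid, only the $\pi_{k-2l}$ occur, with coefficients at most $\binom kl$ in modulus. In $\pi_k$, only the $y^{k-2l}$ occur, with coefficients at most $\binom{k-l}l$ in modulus.

Put $\mu_m=g^mN_m^2/m!$, which has the stated decay. For $v\in\R^d$ define
\[
X_k=\sqrt{g^k/k!}\,\sum_iv_i\varpi(y_i)y_i^k\quad(k\ge0),\qquad Y_k=\sqrt{g^k/k!}\,\sum_iv_i\varpi(y_i)\pi_k(y_i)\quad(0\le k<d),
\]
and $Y_k=0$ for $k\ge d$. Expanding $e^{gy_iy_j}$ gives $\ip v{\Sigma_0v}=\|X\|^2$, and clearly $\ip v{Dv}=\|Y\|^2$. For $2l\le k$, the ratio $\vartheta_{k,l}=k!\,(k-2l)!/((k-l)!)^2$ lies between $1$ and $\binom{2l}l\le4^l$. The two coefficient bounds become
\[
|X_k|\le\sum_l\frac{g^l\sqrt{\vartheta_{k,l}}}{l!}|Y_{k-2l}|,\qquad |Y_k|\le\sum_l\frac{g^l}{l!\sqrt{\vartheta_{k,l}}}|X_{k-2l}| .
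\]
Young's inequality gives $\|X\|\le e^{2g}\|Y\|$ and $\|Y\|\le e^g\|X\|$.
\end{proof}

\subsection{Limit identification and tightness}

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
\emph{Centering.} The first claim of Proposition~\ref{prop:mse}, whose proof uses only Theorem~\ref{thm:res}, gives $n/d\to\int_0^1\rho_{E(\tau)}\in(0,1)$. By Lemma~\ref{lem:J}(a), $d^{-1}\tr\Pi(E)\to\int_0^1\rho_E$, which is strictly increasing in $E\in[0,1]$. Hence $E_n\to E(\tau)=a(x_*)$ and $x_d\to x_*$.

\emph{Comparison.} If $p=1$, let $D=\Gamma$ and $\tilde p_m=p_m$. If $p=2$, take $D$ and $\tilde p_m$ from Lemma~\ref{lem:gauss} with $g=1/(2b)$. In both cases $\mu_{m+k}\le Cq^k\mu_m$ for some $q<1$. For $|\omega|\le d^2$, the density $f$ is within a factor $d^C$ of the model density. Outside this interval both densities have mass at most $e^{-cd^2}$. So \eqref{eq:form} gives
\[
\Sigma\preceq d^CD+e^{-cd^2}I,\qquad D\preceq d^C\Sigma+e^{-cd^2}I .
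\]
Let $z=\eta t$, so that $\log z=O(d\log d)$. The min-max principle and the definition of $n$ give $z\mu_{n-1}\ge d^{-C}$ and $z\mu_n\le d^C$. Monotonicity of the inverse and \eqref{eq:PR} give
\[
R_{zd^C}(D)-3d^{-2}I\preceq P^{2t}\preceq R_{zd^{-C}}(D)+d^{-2}I .
\]
Let $k=\lfloor d^{1/4}\rfloor$, and let $\tilde\Pi_m$ be the projection onto the span of $\tilde p_0,\dots,\tilde p_m$. Since $q^k$ decays faster than any power of $d$,
\[
I-\tilde\Pi_{n+k}-Cd^{-2}I\preceq P^{2t}\preceq I-\tilde\Pi_{n-k}+Cd^{-2}I .
\]

If $p=1$, then $\tilde\Pi_m=\Pi(E_m)$. If $p=2$, then $\varpi$ and $1/\varpi$ are bounded on $[-1,1]$ and lie within $Ce^{-k}$ of polynomials of degree $k$ there. Hence, for $m=n\pm k$,
\[
\|(I-\Pi(E_{m+k}))\tilde\Pi_m\|+\|(I-\tilde\Pi_m)\Pi(E_{m-k})\|\le Ce^{-k}.
\]
For orthogonal projections, $\|(I-\Pi')\Pi\|\le\epsilon\le1$ implies $\|\Pi v\|\le\|\Pi'v\|+\epsilon\|v\|$, and so $\Pi\preceq\Pi'+3\epsilon I$. In both cases we conclude that
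\begin{equation}\label{eq:fine}
I-\Pi(E_{n+2k})-Cd^{-2}I\preceq P^{2t}\preceq I-\Pi(E_{n-2k})+Cd^{-2}I .
\end{equation}

\emph{Convergence.} By Lemma~\ref{lem:J}(c), $E_{n\pm2k}=a(x_d)+O(d^{-3/4})$. So Lemma~\ref{lem:airy} applies to both sides of \eqref{eq:fine}. The Gaussian vector $\sqrt w\,UP^t\dth^0$ has covariance $wUP^{2t}U$. Testing \eqref{eq:fine} on $\sqrt w\,U(e_i\pm e_j)$ shows that this covariance converges locally uniformly to $K_{\Ai}$. It also shows that the increments have variance at most $C_M|u_i-u_j|$ on $[-M,M]$. This bound passes to the linear interpolation, and Kolmogorov's criterion for Gaussian processes gives tightness. Finally, $G^t=0$, and Proposition~\ref{prop:noise} gives $\E\max_iw|\Xi_i^t|^2\le4Kwd^2/t\to0$.
\end{proof}

\section{Proofs for applications from Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
Let $z=\eta t$. Considering each eigenvalue of $\Sigma$ separately gives
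\[
\tr(I-R_{z/d})-1\le n\le\tr(I-R_{zd})+1 .
\]
By Theorem~\ref{thm:res} and dominated convergence, both traces are $d(\bar\rho(\tau)+o(1))$. The limit of the mean-square error follows in the same way by averaging \eqref{eq:mi} over $i$. In type (III), Lemma~\ref{lem:J}(a) and $E_m=m(m+1)/d^2$ give $\bar\rho(\tau)=\lim d^{-1}\tr\Pi(\tau^2)=\min\{1,\tau\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Given the observations, $\theta^*$ is Gaussian with covariance $(I+\sigma^{-2}\sum_{j<t}x^j(x^j)^\top)^{-1}$. The risk of any estimator of $\theta_i^*$ is at least the expected $(i,i)$ entry of this matrix. By the convexity in \eqref{eq:var} and Jensen's inequality, that is at least $R_{t/\sigma^2}(i,i)$, which tends to $1-\rho(\tau,x)$ by Theorem~\ref{thm:res}.

For SGD we have $\dth^0=-\theta^*\sim N(0,I)$. By \eqref{eq:GX}, $\E|G_i^t|^2\le\eta\sigma^2\to0$, and by Proposition~\ref{prop:noise}, $\E|\Xi_i^t|^2\to0$. Hence $\E|\dth_i^t|^2=P^{2t}(i,i)+o(1)\to1-\rho(\tau,x)$.
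\end{proof}

\end{document}
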